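# Skewed Posteriors at Flat Minima: Finding the Optimal Price of Parameter-Wise Normalization Using PAC-Bayesian Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized sharpness measures the flatness of a minimum independently of how the nodes of a network are scaled. The PAC-Bayesian bound of Tsuzuku, Sato and Sugiyama for this metric has an additive term proportional to the number of nodes. Their bound for the smaller, parameter-wise metric has one proportional to the number of parameters $n$. We prove a bound in terms of the parameter-wise metric that has neither term and holds for every architecture and every bounded loss. Where the Gaussian analysis exceeds this metric by a factor $r$, ours exceeds it by at most $\sqrt{2\ln(r^2\ln n)}+O(1)$. Over a wide range of $r$, no prior improves this factor by more than an additive constant, and Gaussian posteriors cannot attain it. Under a local curvature bound, the result needs no second-order approximation.

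## 1. Introduction

Neural networks with far more parameters than training examples often predict well on new data. Counting parameters cannot explain this, so a large body of work looks for properties of the trained network that can.

Flatness of the training loss is one of the oldest candidates (Hochreiter & Schmidhuber, 1997) and one of the most successful empirically (Jiang et al., 2020). PAC-Bayesian analysis gives a reason for it to matter: a network that tolerates noise in its parameters can be described cheaply (Dziugaite & Roy, 2017; Neyshabur et al., 2017). However, rescaling the nodes of a network can change its curvature without changing its predictions (Dinh et al., 2017). The curvature must therefore be normalized.

Tsuzuku et al. (2020) analyzed two normalizations of the Hessian diagonal $F$ at a trained parameter $\bar\theta\in\mathbb R^n$. Giving each parameter its own scale leads to the metric $\mathrm{NS}_1=\sum_i|\bar\theta_i|\sqrt{F_i}$ and to an additive term of order $n$. Attaching scales to nodes leads to a larger metric $\mathrm{NS}$. Their main theorem uses $\mathrm{NS}$ and has an additive term of order $hd$, for width $h$ and depth $d$. Finer normalization thus appears to be paid for by counting scales.

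We show that this trade-off disappears once the noise is allowed to be skewed. The paper makes three contributions.

- We bound the generalization error of any stochastically perturbed network by $\mathrm{NS}_1$ times the square root of a logarithm, with no additive count of nodes or parameters.
- We replace the uncontrolled second-order remainder by an explicit local condition on the curvature.
- We prove that the logarithmic factor is optimal, including its leading constant, and that posteriors symmetric about $\bar\theta$ cannot in general improve on $\mathrm{NS}$.

Sec. 3 recalls the earlier bound, and Sec. 4 shows why Gaussian noise cannot improve it. Sec. 5 introduces skewed posteriors. Sec. 6 pairs them with a heavy-tailed prior and states the main theorem. Sec. 7 gives the matching lower bound, and Sec. 8 compares the results with earlier ones. All proofs are in Appendix A.

**Remark:** Like the bounds of Tsuzuku et al., ours concern a stochastic network whose mean parameter is $\bar\theta$. Our lower bounds concern PAC-Bayesian arguments with such posteriors, and do not exclude other methods of proof.

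## 2. Related work

Tsuzuku et al. (2020) is the closest work, and we follow its setting. Parameter-wise invariance had been obtained earlier from the log-uniform prior (Kingma et al., 2015; Achille & Soatto, 2018), which is improper and so gives no valid bound. Kim et al. (2023) obtained a scale-invariant bound from a data-dependent prior. Rouchouse et al. (2025) minimized the KL divergence over the rescalings of a ReLU network. Aladrah & Anselmi (2026) and Honavar et al. (2026) measured it modulo equivalent parametrizations. These reductions come from symmetries of the network. We assume no symmetry, and adapt to the scales of individual parameters, most changes of which do alter the network.

Our posterior builds on Maurey's sampling argument (Pisier, 1981). Its sampling probabilities have the form used for gradient sparsification by Wangni et al. (2018), applied to the square roots of the saliencies of LeCun et al. (1990). Baykal et al. (2019) derived generalization bounds by sampling edges, and Zhou et al. (2019) and Lotfi et al. (2022) derived PAC-Bayesian bounds by compression. For linear models, weighted $\ell_1$ norms with logarithmic factors appear in aggregation (Rigollet & Tsybakov, 2011) and in scale-invariant online learning (Kempka et al., 2019). Adapting these ideas gives a factor of order $\sqrt{\ln n}$, as Proposition 5.1 records.

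Heavy-tailed PAC-Bayesian priors were used for sparse regression by Dalalyan & Tsybakov (2008). Our prior belongs to the generalized double Pareto family of Armagan et al. (2013). What is new is that a particular tail exponent adapts to an arbitrary data-dependent curvature with only doubly logarithmic dependence on $n$, and that the resulting bound is optimal.

## 3. Normalized sharpness from PAC-Bayesian perspective

This section fixes notation and states the result to be improved.

### 3.1. Basic generalization error bound

Let $\ell(\theta,z)\in[0,1]$ be a measurable loss, with $\theta\in\mathbb R^n$. Let $\mathcal S$ consist of $m\ge8$ independent examples from $\mathcal D$. We write $\mathcal L_{\mathcal S}$ and $\mathcal L_{\mathcal D}$ for the training and expected losses, and $\mathcal L_{\mathcal S}(\mathbb Q)$ and $\mathcal L_{\mathcal D}(\mathbb Q)$ for their averages over $\theta\sim\mathbb Q$.

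Fix a prior $\mathbb P$ independent of $\mathcal S$. Maurer (2004) proved that, with probability at least $1-\delta$, every $\mathbb Q$ satisfies

$$\mathrm{kl}\big(\mathcal L_{\mathcal S}(\mathbb Q)\,\|\,\mathcal L_{\mathcal D}(\mathbb Q)\big)\le\frac{\mathrm{KL}[\mathbb Q\|\mathbb P]+\ln(2\sqrt m/\delta)}{m},$$

where $\mathrm{kl}$ is the binary relative entropy. Pinsker's inequality and $\sqrt{x/(2m)}\le x/\lambda+\lambda/(8m)$ then give, for all $\lambda>0$ simultaneously,

$$\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\mathbb Q)+\frac{\mathrm{KL}[\mathbb Q\|\mathbb P]+\ln(2\sqrt m/\delta)}{\lambda}+\frac{\lambda}{8m}.\tag{1}$$

### 3.2. Curvature cost and reference scales

Let $F\in(0,\infty)^n$ be any vector, possibly dependent on the data. It stands for the Hessian diagonal of $\mathcal L_{\mathcal S}$ or a finite-difference substitute. Zero entries can be raised by an arbitrarily small amount. For a posterior with mean $\bar\theta$, define

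$$V(\mathbb Q)=\sum_iF_i\operatorname{Var}_{\mathbb Q}(\theta_i),\qquad \mathcal C(\mathbb Q)=\frac\lambda2V(\mathbb Q)+\mathrm{KL}[\mathbb Q\|\mathbb P].$$

If the coordinates are independent, or the Hessian is diagonal, then $V/2$ is the second-order increase of the training loss. Thus $\mathcal C/\lambda$ is the total price of the noise in (1). We call $\mathcal C$ the *cost*.

For a vector of *reference scales* $s\in(0,\infty)^n$, put

$$G(s)=\Big(\sum_iF_is_i^2\Big)^{1/2}\Big(\sum_i\bar\theta_i^2/s_i^2\Big)^{1/2}.$$

A Gaussian posterior and a zero-mean Gaussian prior, both with standard deviations $\sigma s_i$, have cost $\sqrt\lambda\,G(s)$ for the best $\sigma$.

Suppose that $\bar\theta$ consists of $d$ matrices with at most $hd$ rows and $hd$ columns in total. The normalized sharpness $\mathrm{NS}(R)$ is the infimum of $G(s)$ over scales of the form $s_{ij}=\alpha_i\beta_j$ on each matrix, with $e^{-R}\le\alpha_i^2\le e^R$. By the Cauchy–Schwarz inequality,

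$$\mathrm{NS}_1=\sum_i|\bar\theta_i|\sqrt{F_i}\ \le\ \mathrm{NS}(R)\ \le\ G(\mathbf 1).$$

Assuming $|\bar\theta_i|\le b$ and $F_i\le M$, Tsuzuku et al. (2020, Proposition 6.1 and Theorem 6.1) construct a Gaussian posterior with

$$\mathcal C(\mathbb Q)\le(1+\epsilon)^2\sqrt\lambda\,\mathrm{NS}(R)+\tilde O(hd),\tag{2}$$

$$\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\mathbb Q)+\frac{\mathrm{NS}(R)}{\sqrt\lambda}+\frac{\tilde O(hd)}{\lambda}+\frac\lambda{2m}.\tag{3}$$

We use the variational definition of $\mathrm{NS}$, which is what their proof bounds in their Eq. (153). Their closed form (35) moves a sum over columns inside a square root and is a different quantity. Sec. 4 shows that the closed form cannot be used in (2).

## 4. PAC-Bayes and symmetric posteriors

One might try to improve (2) with a better prior or a full covariance matrix. Call a posterior *symmetric* if each $\theta_i-\bar\theta_i$ has the same law as its negative. This includes every Gaussian centered at $\bar\theta$ and every mixture of such Gaussians.

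**Proposition 4.1.** *Let $0<w\le1/2$, $0<\varepsilon\le\sqrt w/8$ and $\lambda F_i=\varepsilon^2$ for all $i$. Draw the $\bar\theta_i$ independently, equal to $\pm1$ with probability $w/2$ each and to $0$ otherwise. For any prior and any assignment of symmetric posteriors $\mathbb Q_{\bar\theta}$,*

$$\mathbb E\,\mathcal C(\mathbb Q_{\bar\theta})\ \ge\ \frac{n\varepsilon\sqrt w}{10}\ \ge\ \frac{\sqrt\lambda\,\mathbb E\,G(\mathbf 1)}{10},$$

*whereas $\sqrt\lambda\,\mathbb E\,\mathrm{NS}_1=n\varepsilon w$.*

Take one $h\times h$ matrix, with $w=n^{-1/4}$ and $\varepsilon=\sqrt w/8$. Symmetric posteriors then cost $\Omega(n^{3/4})$ on average, while $\sqrt\lambda\,\mathrm{NS}_1$ is of order $n^{5/8}$ and the node count is of order $n^{1/2}$. The leading term of (2) is therefore optimal up to a constant among symmetric posteriors, and it can be polynomially far from $\mathrm{NS}_1$.

With $w=1/2$ and $\varepsilon=\sqrt w/8$, the cost is $\Omega(h^2)$. The closed form mentioned above would give $O(h^{3/2})$.

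## 5. Skewed posteriors

A small mean can also be produced by a rare jump in one direction. Fix $\bar\theta\ne0$ and use the coordinates $x_i=\pm\sqrt{\lambda F_i}\,\theta_i$, with the sign chosen so that $\bar\theta_i$ maps to $v_i=\sqrt{\lambda F_i}\,|\bar\theta_i|$. Given a jump length $\Delta\ge e$, set

$$c_i=\max\{v_i,\Delta\},\qquad p_i=\frac{v_i}{c_i},\qquad k=\sum_ip_i,\qquad N=\sum_iv_i=\sqrt\lambda\,\mathrm{NS}_1 .$$

Let $K_i$ be a symmetric law on $[-1,1]$, called the *core*. The posterior draws independently

$$x_i\sim(1-p_i)K_i+p_i\,\mathrm{Unif}[c_i-1,c_i+1].\tag{4}$$

Its mean is $\bar\theta$, and $k$ is the expected number of jumps. We measure its cost by

$$\Psi=k\Big(\Delta^2+6\ln\frac Nk\Big).$$

When $N\ge\Delta$, Appendix A.2 shows that

$$1\le k\le N/\Delta,\qquad k(\Delta^2+6)\le\Psi\le(\Delta+3)N.\tag{5}$$

The simplest core is a point mass at zero, which gives a version of Maurey's argument.

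**Proposition 5.1.** *There is a prior, depending only on $n$, with the following property. Suppose that $N\ge e$, and put $\rho=1+\ln(2N)+\frac12\max_i|\ln(\lambda F_i)|$ and $\Delta^2=6+2\ln(n\rho^2)$. If $N\ge\Delta$, the posterior (4) with $K_i=\delta_0$ satisfies*

$$\lambda V(\mathbb Q)\le\Psi,\qquad \mathrm{KL}[\mathbb Q\|\mathbb P]\le\Psi/2+1.$$

Here every jump pays $\ln n$ for its position. A prior that makes jumps more likely lowers this payment, but it also has more variance, which the other coordinates must absorb or pay to suppress. The prior does not know which lengths $\Delta/\sqrt{\lambda F_i}$ will be needed. This suggests giving every order of magnitude the same share of the variance, that is, using a density that decays like $|x|^{-3}$.

## 6. Improved PAC-Bayesian analysis

For $a>0$, let $P_a$ be the law on $\mathbb R$ with density $a^2/(a+|x|)^3$. Let $\omega$ be the law on $\mathbb Z$ proportional to $(1+|j|)^{-2}$, so that $\omega_j\ge\frac13(1+|j|)^{-2}$. Fix, independently of the data, a countable set $\mathcal R$ of reference scales and a probability $\pi$ on it. Our prior is

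$$\mathbb P=\sum_{s\in\mathcal R}\sum_{j\in\mathbb Z}\pi(s)\,\omega_j\bigotimes_{i=1}^nP_{e^{j/2}s_i}.\tag{6}$$

For $s\in\mathcal R$, define

$$r=\frac{G(s)}{\mathrm{NS}_1}\ge1,\qquad T=\sum_iF_is_i^2,\qquad L_n=4+\ln n,\qquad \Delta=\sqrt{6+2\ln(r^2L_n)}>e .$$

**Proposition 6.1.** *If $N\ge\Delta$, there are cores for which the posterior (4) satisfies*

$$\lambda V(\mathbb Q)\le\Psi,\qquad \mathrm{KL}[\mathbb Q\|\mathbb P]\le\frac\Psi2+\ln\frac3{\pi(s)}+2\ln\big(L_n+|\ln(\lambda T)|\big).$$

The quantity that replaces normalized sharpness is therefore $\mathrm{NS}^\sharp=\Psi/\sqrt\lambda$.

**Theorem 6.1.** *Consider any network with $n$ parameters and any loss with values in $[0,1]$. With probability at least $1-\delta$, the following holds simultaneously for all $\bar\theta\ne0$, $F\in(0,\infty)^n$, $s\in\mathcal R$ and $\lambda\ge(\Delta/\mathrm{NS}_1)^2$. There is a posterior $\mathbb Q$ with mean $\bar\theta$ and independent coordinates such that*

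$$V(\mathbb Q)\le\frac{\mathrm{NS}^\sharp}{\sqrt\lambda},\qquad|\theta_i-\bar\theta_i|\le\frac{\Delta+1}{\sqrt{\lambda F_i}}\quad\text{almost surely},\tag{7}$$

*and*

$$\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\mathbb Q)+\frac{\mathrm{NS}^\sharp}{2\sqrt\lambda}+\frac\Xi\lambda+\frac\lambda{8m},\tag{8}$$

*where*

$$\mathrm{NS}^\sharp\le\Big(3+\sqrt{6+2\ln(r^2L_n)}\Big)\mathrm{NS}_1,\qquad \Xi=\ln\frac{6\sqrt m}{\pi(s)\,\delta}+2\ln\big(L_n+|\ln(\lambda T)|\big).$$

The restriction on $\lambda$ is harmless. If it fails, we multiply $F$ by a constant until it holds with equality. This leaves $r$ unchanged, and the sharpness term of (8) is then $O(\Delta^2/\lambda)$.

Two choices of reference scales are of particular interest.

**Corollary 6.1.**

*(i) With $\mathcal R=\{\mathbf 1\}$, we have $\pi(s)=1$ and $r=\|\bar\theta\|_2\sqrt{\sum_iF_i}\,/\,\mathrm{NS}_1$. Both $r$ and $T$ may be evaluated after any positive diagonal rescaling that preserves the loss. The infimum of the complexity terms over these rescalings is scale invariant.*

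*(ii) There is a family of node-wise scales with the following property. If $|\bar\theta_i|\le b$, $F_i\le M$ and $N\ge1$, then for every $R\ge0$ some member satisfies*

$$r\le\frac{15\,\mathrm{NS}(R)}{\mathrm{NS}_1},\qquad\ln\frac1{\pi(s)}\le2hd\ln\big(3(2+R+\ln\tau)^2\big),$$

*where $\tau=1+\sqrt\lambda\,e^Rn(M+b^2)$.*

Part (i) removes the node count from (3). Part (ii) keeps it, and replaces the ratio $\mathrm{NS}(R)/\mathrm{NS}_1$ in the leading term by the square root of a logarithm.

It remains to check that jumps are compatible with a local notion of flatness. By (7), each jump is short in the metric defined by $F$, so the posterior concentrates in a small ellipsoid. This gives a bound with no remainder.

**Theorem 6.2.** *In the setting of Theorem 6.1, let $\lambda\ge1$ and*

$$\mathcal B=\Big\{\theta:\ \sum_iF_i(\theta_i-\bar\theta_i)^2\le\frac{2\,\mathrm{NS}^\sharp}{\sqrt\lambda}+\frac{(\Delta+1)^2\ln(e\lambda)}\lambda\Big\}.$$

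*If $\mathcal L_{\mathcal S}$ is twice continuously differentiable near $\mathcal B$ and $\partial_i^2\mathcal L_{\mathcal S}\le F_i$ on $\mathcal B$ for all $i$, then*

$$\mathcal L_{\mathcal D}(\mathbb Q)\le\mathcal L_{\mathcal S}(\bar\theta)+\frac{\mathrm{NS}^\sharp}{\sqrt\lambda}+\frac{\Xi+1}\lambda+\frac\lambda{8m}.\tag{9}$$

No bound on mixed or third derivatives is required. For a twice continuously differentiable training loss, the hypothesis holds for all large $\lambda$ if $F_i>\partial_i^2\mathcal L_{\mathcal S}(\bar\theta)$ for all $i$. It also holds for any given $\lambda$ once $F$ is multiplied by a large enough constant. In both cases $\mathcal B$ shrinks to $\bar\theta$.

## 7. Optimal price of normalization

We now show that the factor in Theorem 6.1 cannot be improved. The prior below is arbitrary, and the posterior may have dependent coordinates.

**Theorem 7.1.** *Let $n$ exceed an absolute constant, and let $N_0\ge16$ and $r\ge1$ satisfy $N_0r^2\le n^{0.9}$. Put $t_0=\sqrt{2\ln(r^2\ln n)}$. For every $\lambda>0$ and every prior, there are $\bar\theta$ and $F$ with*

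$$|\bar\theta_i|\le1,\qquad\lambda F_i\le1,\qquad \tfrac12N_0\le\sqrt\lambda\,\mathrm{NS}_1\le\tfrac32N_0,\qquad G(\mathbf 1)\le r\,\mathrm{NS}_1,\tag{10}$$

*such that every posterior with mean $\bar\theta$ satisfies*

$$\mathcal C(\mathbb Q)\ge\big(\min\{r/8,\ t_0-4\}-1\big)\sqrt\lambda\,\mathrm{NS}_1 .$$

On the class (10) we have $|\ln(\lambda\sum_iF_i)|\le\ln n$. For $N_0\ge\ln n$, Proposition 6.1 therefore gives cost at most $(t_0+O(1))\sqrt\lambda\,\mathrm{NS}_1$. Whenever $r\ge8t_0$, the best possible factor on this class is thus

$$\sqrt{2\ln(r^2\ln n)}+O(1).$$

The iterated logarithm is necessary: for fixed $r$ and $n\to\infty$, the factor is at least $r/8-1$, which is the order attained by Gaussians.

An additive node count does not help either. For one $h\times h$ matrix and $N_0=n^{0.6}$, a term $\tilde O(h)$ is $o(N_0)$, and (10) implies $\mathrm{NS}(R)\le r\,\mathrm{NS}_1$. So Corollary 6.1(ii) is optimal in the same sense.

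## 8. Comparison with other generalization bounds

The table lists the coefficients of $\lambda^{-1/2}$ and $\lambda^{-1}$. It omits constant factors and the term $\ln(m/\delta)$.

| Result | Sharpness term | Additive term |
|---|---|---|
| Tsuzuku et al., Proposition 4.2 | $\mathrm{NS}_1$ | $\tilde O(n)$ |
| Tsuzuku et al., Theorem 6.1 | $\mathrm{NS}$ | $\tilde O(hd)$ |
| Corollary 6.1(ii) | $\mathrm{NS}_1\sqrt{\ln(L_n\mathrm{NS}/\mathrm{NS}_1)}$ | $\tilde O(hd)$ |
| Corollary 6.1(i) | $\mathrm{NS}_1\sqrt{\ln(L_nG(\mathbf 1)/\mathrm{NS}_1)}$ | doubly logarithmic |

For an example, let $\bar\theta$ be an $h\times h$ permutation matrix and $F_{ij}=h^{-2}$. Then $\mathrm{NS}_1=1$, while Hölder's inequality gives $\mathrm{NS}(R)=G(\mathbf 1)=\sqrt h$. The complexity terms of (3) are small only when $m\gg h$, and this would remain so even without the node count. Those of (8) can be made small when $m\gg\ln h$.

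The constants are moderate: for $n=10^7$ and $r=10^3$, the factor $\Delta+3$ is about $9.3$. When $\mathrm{NS}$ is already within a small factor of $\mathrm{NS}_1$ and the node count is negligible, the Gaussian bound has the better constant. When $r^2$ is much larger than $n$, Proposition 5.1 can be better. A union bound gives the smallest of the three, with $\delta$ replaced by $\delta/3$.

The rate in $m$ can also improve. Optimizing $\lambda$ in (3) gives $m^{-1/3}$. Suppose that the $i$-th largest of the numbers $|\bar\theta_j|\sqrt{F_j}$ is $O(i^{-\alpha})$ with $\alpha>1$. Then $k=O(\lambda^{1/(2\alpha)})$, and the complexity terms of (8) and (9) can be made $\tilde O(m^{-(2\alpha-1)/(4\alpha-1)})$.

Finally, the bounds on lifted and quotient spaces cited in Sec. 2 reduce a given KL divergence by data processing. They can be applied on top of our prior and posterior.

## 9. Conclusion

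Parameter-wise normalized sharpness controls generalization without an additive count of parameters or nodes. The proof combines a skewed posterior with a prior that has cubic tails. Skewness is necessary, and the remaining logarithmic factor is the best that any prior can achieve. We have not evaluated the bound on trained networks, where the gain will depend on the size of $\mathrm{NS}/\mathrm{NS}_1$ and of the node count.

## A. Proofs

### A.1. Proposition 4.1

Draw $\theta\sim\mathbb Q_{\bar\theta}$, and write $I$ for mutual information. Since the $\bar\theta_i$ are independent,

$$\mathbb E\,\mathrm{KL}[\mathbb Q_{\bar\theta}\|\mathbb P]\ge I(\bar\theta;\theta)\ge\sum_iI(\bar\theta_i;\theta_i).$$

Fix $i$. Let $\mu_0$ and $\mu_1$ be the laws of $\theta_i$ given $\bar\theta_i=0$ and $\bar\theta_i=1$. They are symmetric about $0$ and $1$, respectively. Let $u$ be the variance of $\mu_0$, which we may assume finite, and put $\xi=(1+u)^{-1/2}\le1$.

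At frequency $\xi$, the characteristic function of $\mu_0$ is real and at least $1-u\xi^2/2\ge1/2$. That of $\mu_1$ is a real multiple of $e^{\mathrm i\xi}$. They therefore differ by at least $\frac12\sin\xi\ge0.4\,\xi$. Hence the total variation distance satisfies $\mathrm{TV}(\mu_0,\mu_1)\ge0.2\,\xi$.

Let $\mu$ be the unconditional law of $\theta_i$. Both conditioning events have probability at least $w/2$, so Pinsker's inequality gives

$$I(\bar\theta_i;\theta_i)\ge w\big(\mathrm{TV}(\mu_0,\mu)^2+\mathrm{TV}(\mu_1,\mu)^2\big)\ge\frac w2\,\mathrm{TV}(\mu_0,\mu_1)^2\ge\frac w{50(1+u)}.$$

Coordinate $i$ contributes at least $\varepsilon^2(1-w)u/2\ge\varepsilon^2u/4$ to $\frac\lambda2\mathbb EV$. Its total contribution is at least

$$\frac{\varepsilon^2(1+u)}4+\frac w{50(1+u)}-\frac{\varepsilon^2}4\ \ge\ \frac{\varepsilon\sqrt w}{\sqrt{50}}-\frac{\varepsilon\sqrt w}{32}\ \ge\ \frac{\varepsilon\sqrt w}{10}.$$

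Summing over $i$ proves the first inequality. The second follows from $\sqrt\lambda\,G(\mathbf 1)=\varepsilon\sqrt n\,\|\bar\theta\|_2$ and $\mathbb E\|\bar\theta\|_2\le\sqrt{nw}$. ∎

### A.2. Properties of the skewed posterior

Assume $N\ge\Delta\ge e$. Either some $p_i$ equals $1$, or $k=N/\Delta$. In both cases $k\ge1$. Since $p_i\le v_i/\Delta$, we also have $k\le N/\Delta$, and hence $\ln(N/k)\ge1$. The function $k\ln(N/k)$ increases on $(0,N/e]$, so

$$\Psi\le N\Big(\Delta+\frac{6\ln\Delta}\Delta\Big)\le N\Big(\Delta+\frac6e\Big).$$

This proves (5).

Write $Q_i$ for the law (4) and $U_i$ for its uniform component. The mean of $Q_i$ is $p_ic_i=v_i$. If $p_i=1$, then $|x_i-v_i|\le1$. Otherwise $0\le v_i<c_i=\Delta$ and $x_i\in[-1,\Delta+1]$. In both cases

$$|x_i-v_i|\le\Delta+1.\tag{11}$$

The variance of $Q_i$ is $(1-p_i)\operatorname{Var}K_i+p_i/3+p_i(1-p_i)c_i^2$, and the last term is at most $p_i\Delta^2$. Therefore

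$$\lambda V(\mathbb Q)\le k\big(\Delta^2+\tfrac13\big)+\sum_i\operatorname{Var}K_i.\tag{12}$$

The laws $K_i$ and $U_i$ have disjoint supports. Dropping the nonpositive term $(1-p_i)\ln(1-p_i)$, we obtain for any law $P$

$$\mathrm{KL}[Q_i\|P]\le\mathrm{KL}[K_i\|P]+p_i\big(\ln p_i+\mathrm{KL}[U_i\|P]\big).\tag{13}$$

Terms with a factor $p_i=0$ are read as zero. Finally, Jensen's inequality with weights $p_i/k$ gives

$$\sum_ip_i\ln c_i\le k\ln(N/k).\tag{14}$$

### A.3. Proposition 5.1

Under the prior, let the $\theta_i$ be independent. Each is zero with probability $n/(n+1)$, and otherwise has density $\big(4|y|(1+|\ln|y||)^2\big)^{-1}$.

We have $\rho\ge2$, so $\Delta\ge e$. Since $c_i\le N$, the support of $U_i$ satisfies $1\le\sqrt{\lambda F_i}\,|\theta_i|\le2N$, and thus $1+|\ln|\theta_i||\le\rho$. The density of $U_i$ with respect to the prior is consequently at most $2(n+1)(c_i+1)\rho^2\le6n\rho^2c_i$. By (13) and (14),

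$$\mathrm{KL}[\mathbb Q\|\mathbb P]\le n\ln\Big(1+\frac1n\Big)+k\Big(\ln(6n\rho^2)+\ln\frac Nk\Big)\le1+\frac\Psi2.$$

The variance bound follows from (12) and (5). ∎

### A.4. Proposition 6.1 and Theorem 6.1

**Choice of the prior component.** Let

$$j=\Big\lfloor\ln\frac k{L_n\lambda T}\Big\rfloor,\qquad a_i=e^{j/2}s_i\sqrt{\lambda F_i},\qquad B=\sum_ia_i^2=e^j\lambda T.$$

In the coordinates $x_i$, the component $(s,j)$ of (6) is $\bigotimes_iP_{a_i}$. By construction,

$$\frac k{eL_n}<B\le\frac k{L_n},\qquad B\sum_i\frac{v_i^2}{a_i^2}=\lambda\,G(s)^2=r^2N^2.\tag{15}$$

Since $1\le k\le n$, we have $|\ln(k/L_n)|\le\max\{\ln n,\ln L_n\}\le L_n-2$. Hence $1+|j|\le L_n+|\ln(\lambda T)|$. Bounding the mixture (6) below by this one weighted component gives

$$\mathrm{KL}[\mathbb Q\|\mathbb P]\le\sum_i\mathrm{KL}[Q_i\|P_{a_i}]+\ln\frac3{\pi(s)}+2\ln\big(L_n+|\ln(\lambda T)|\big).\tag{16}$$

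**The core.** Let $K_i$ be $P_{a_i}$ conditioned on $[-1,1]$. We omit the index $i$ when treating one coordinate. Since $P_a(|x|>y)=a^2/(a+y)^2$,

$$\mathrm{KL}[K\|P_a]=\ln\Big(1+\frac{a^2}{1+2a}\Big)\le a^2,$$

$$\operatorname{Var}K\le\mathbb E_{P_a}\min\{x^2,1\}=\int_0^1\frac{2ya^2}{(a+y)^2}\,dy\le2a^2\ln\Big(1+\frac1a\Big).$$

**The variance term.** Apply Jensen's inequality with weights $a_i^2/B$, and then use $\sum_ia_i\le\sqrt{nB}$. This gives

$$\sum_i\operatorname{Var}K_i\le2B\ln\big(1+\sqrt{n/B}\big).$$

The right side increases with $B$. By (15) and $k\ge1$, it is at most

$$\frac{2k}{L_n}\ln\big(1+\sqrt{nL_n}\big)\le\frac k{L_n}\ln(4nL_n)\le2k.$$

Now (12) and (5) give $\lambda V(\mathbb Q)\le\Psi$.

**The KL term.** Because $c\ge2$, we have $a+c+1\le\frac32c\,(1+a/3)$. Therefore

$$\mathrm{KL}[U\|P_a]\le\ln\frac{(a+c+1)^3}{2a^2}\le\ln\frac{c^3}{a^2}+\ln\frac{27}{16}+a.$$

Insert this in (13), and use $pa\le a^2+p/4$, $\ln\frac{27}{16}+\frac14<1$ and $v=pc$. The result is

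$$\mathrm{KL}[Q_i\|P_{a_i}]\le2a_i^2+p_i\Big(1+\ln c_i+\ln\frac{v_i^2}{p_ia_i^2}\Big).$$

By Jensen's inequality and (15),

$$\sum_ip_i\ln\frac{v_i^2}{p_ia_i^2}\le k\ln\frac{r^2N^2}{kB}\le k\Big(1+\ln(r^2L_n)+2\ln\frac Nk\Big).$$

Together with (14) and $2B\le k$, this yields

$$\sum_i\mathrm{KL}[Q_i\|P_{a_i}]\le k\Big(3+\ln(r^2L_n)+3\ln\frac Nk\Big)=\frac\Psi2.$$

With (16), this proves Proposition 6.1.

The prior (6) does not depend on $\bar\theta$, $F$, $\lambda$ or the selected $s$. A single application of (1) therefore gives (8) for all of them. The claims in (7) follow from Proposition 6.1 and (11), and the bound on $\mathrm{NS}^\sharp$ is (5). ∎

### A.5. Corollary 6.1

(i) Let $D$ be a positive diagonal matrix with $\ell(D\theta,z)=\ell(\theta,z)$ for all $\theta$ and $z$. Apply Theorem 6.1 to $(D\bar\theta,D^{-2}F)$ and map the posterior back by $D^{-1}$. This preserves $\mathrm{NS}_1$, the two risks and the properties (7). The theorem holds for all parameters simultaneously, so $D$ may depend on the data.

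(ii) Let $\pi$ be the law of the node-wise scales when all $\ln\alpha_i$ and $\ln\beta_j$ are independent with law $\omega$. For given row scales and a column $j$ of a weight matrix $\bar W$, put

$$A_j=\sum_iF_{ij}\alpha_i^2,\qquad B_j=\sum_i\bar W_{ij}^2/\alpha_i^2.$$

The infimum of $G$ over the column scales is $\sum_j\sqrt{A_jB_j}$, where the sum runs over the columns of all matrices. By compactness, some admissible $\alpha$ makes this equal to $\mathrm{NS}(R)$.

Let $\beta_j^2$ be $\sqrt{B_j/A_j}$ clipped to $[1/\tau,\tau]$. Then

$$A_j\beta_j^2\le\sqrt{A_jB_j}+A_j/\tau,\qquad B_j/\beta_j^2\le\sqrt{A_jB_j}+B_j/\tau.$$

We have $\sum_j(A_j+B_j)\le e^Rn(M+b^2)$. Both sums defining $G$ are therefore at most $\mathrm{NS}(R)+\lambda^{-1/2}$, which is at most $2\,\mathrm{NS}(R)$ because $N\ge1$.

Round each $\ln\alpha_i$ and $\ln\beta_j$ to the nearest integer. This multiplies each sum by at most $e^2$, so $G(s)\le2e^2\,\mathrm{NS}(R)\le15\,\mathrm{NS}(R)$. There are at most $2hd$ integers, each of absolute value at most $1+R+\ln\tau$. The bound on $\pi(s)$ follows. ∎

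### A.6. Theorem 6.2

Let $u=\theta-\bar\theta$ with $\theta\sim\mathbb Q$, and put $\eta=(\Delta+1)^2/\lambda$. Let $\varrho$ be the threshold in the definition of $\mathcal B$. By (7),

$$\varrho-\eta\ge2V(\mathbb Q)+\eta\ln\lambda.$$

The variables $F_iu_i^2/\eta$ are independent and lie in $[0,1]$, where $e^y\le1+2y$. The exponential Markov inequality gives

$$\Pr\Big[\sum_iF_iu_i^2>\varrho-\eta\Big]\le\exp\frac{2V(\mathbb Q)-(\varrho-\eta)}\eta\le\frac1\lambda.\tag{17}$$

We now add the noise one coordinate at a time, starting from $\theta^0=\bar\theta$. If $\sum_jF_j(\theta^{i-1}_j-\bar\theta_j)^2\le\varrho-\eta$, obtain $\theta^i$ from $\theta^{i-1}$ by adding $u_i$ to coordinate $i$. Otherwise set $\theta^i=\theta^{i-1}$.

Coordinate $i$ of $\theta^{i-1}-\bar\theta$ is zero, so every segment traversed lies in $\mathcal B$. Whenever a step is taken, Taylor's theorem gives

$$\mathcal L_{\mathcal S}(\theta^i)\le\mathcal L_{\mathcal S}(\theta^{i-1})+u_i\,\partial_i\mathcal L_{\mathcal S}(\theta^{i-1})+\tfrac12F_iu_i^2.$$

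The variable $u_i$ has mean zero and is independent of $\theta^{i-1}$. Taking expectations and summing,

$$\mathbb E\,\mathcal L_{\mathcal S}(\theta^n)\le\mathcal L_{\mathcal S}(\bar\theta)+\tfrac12V(\mathbb Q).$$

Outside the event in (17), $\theta^n=\theta$. Since the loss lies in $[0,1]$, we conclude that $\mathcal L_{\mathcal S}(\mathbb Q)\le\mathcal L_{\mathcal S}(\bar\theta)+V(\mathbb Q)/2+1/\lambda$. Combining this with (7) and (8) proves (9). ∎

### A.7. Theorem 7.1

We use the dual method for lower bounds from rate-distortion theory (Berger, 1971), applied to a random instance with many curvature scales.

**Parameters.** Put $t=\min\{r/8,t_0-4\}$. If $t<1$, the claimed lower bound is negative, and $\bar\theta_i^2=\lambda F_i=N_0/n$ satisfies (10). We therefore assume $t\ge1$, so that $r\ge8$.

Let $J=\lfloor\ln n/(20\ln(3t^2))\rfloor$. Since $t^2\le4\ln n$, we have $J\ge1$ for large $n$. It follows that

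$$(3t^2)^{2J}\le n^{0.1},\qquad J\ge\frac{\ln n}{40\ln(3t^2)}\ge\frac{\ln n}{120\,t^2}.$$

Moreover, $r^2\ln n=e^{t_0^2/2}\ge e^{t^2/2+4t+8}\ge e^{12}t^4e^{t^2/2}$. Hence $r^2J\ge64\,t^2e^{t^2/2}$. Together with $t\le r/8$, this gives

$$t^2\Big(1+\frac{e^{t^2/2}}J\Big)\le\frac{r^2}{32}.\tag{18}$$

For $1\le j\le J$, define

$$f_j=(3t^2)^{-2(j-1)},\qquad w_j=\frac{N_0}{nJf_j},\qquad\text{and put}\quad f_0=\frac{N_0r^2}{4n}.$$

Then $f_0\le n^{-0.1}\le f_J/(2t^2)$. Also $\sum_{j\ge1}w_j\le N_0/(nf_J)=4f_0/(r^2f_J)\le1/2$. Set $w_0=1-\sum_{j\ge1}w_j\ge1/2$.

**The random instance.** Draw the pairs $(\bar\theta_i,\lambda F_i)$ independently. With probability $w_0$, the pair is $(0,f_0)$. With probability $w_j$, it is $(\pm\sqrt{f_j},f_j)$ with a uniform sign. We claim that

$$\mathbb E\exp\Big(t\bar\theta_ix-\frac{\lambda F_i}2x^2\Big)\le1\qquad\text{for every }x\in\mathbb R.\tag{19}$$

Write $y_j=\sqrt{f_j}\,|x|$ and $\psi(y)=\cosh(ty)e^{-y^2/2}-1$. The left side of (19) equals

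$$1+\sum_{j\ge1}w_j\psi(y_j)-w_0\big(1-e^{-f_0x^2/2}\big).$$

From $\cosh z\le1+z^2$ on $[0,1]$ and $\cosh z\le e^z$ on $[0,\infty)$, we obtain

$$\psi(y)\le\begin{cases}t^2y^2,&0\le y\le1/t,\\ t^2y^2e^{t^2/2},&1/t<y<2t,\\ 0,&y\ge2t.\end{cases}$$

*Case 1: $y_J\ge2t$.* Every $\psi(y_j)$ is nonpositive, so (19) holds.

*Case 2: $y_J<2t$.* Consecutive $y_j$ differ by the factor $3t^2$, so at most one of them lies in $(1/t,2t)$. Since $w_jy_j^2=N_0x^2/(nJ)$, inequality (18) gives

$$\sum_{j\ge1}w_j\psi(y_j)\le\frac{N_0x^2}n\,t^2\Big(1+\frac{e^{t^2/2}}J\Big)\le\frac{f_0x^2}8.$$

In this case $f_0x^2/2\le y_J^2/(4t^2)<1$. Using $1-e^{-z}\ge z/2$ on $[0,1]$, we get $w_0(1-e^{-f_0x^2/2})\ge f_0x^2/8$. This proves (19).

**Selecting an instance.** Let $\phi(\theta)=\sum_i(t\bar\theta_i\theta_i-\lambda F_i\theta_i^2/2)$ and $Z=\mathbb E_{\theta\sim\mathbb P}\,e^{\phi(\theta)}$. By (19), independence and Fubini's theorem, the mean of $Z$ over instances is at most $1$. So $Z\le4$ with probability at least $3/4$.

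For every instance, $N=\sqrt\lambda\,\mathrm{NS}_1=\|\bar\theta\|_2^2$. This is a sum of independent variables in $[0,1]$ with total mean $N_0$. By Chebyshev's inequality, $|N-N_0|\le N_0/2$ with probability at least $1-4/N_0\ge3/4$.

Fix an instance with both properties. It satisfies (10), because

$$\frac{G(\mathbf 1)^2}{\mathrm{NS}_1^2}=\frac{\lambda\sum_iF_i}N\le1+\frac{nf_0}N\le1+\frac{r^2}2\le r^2.$$

Let $\mathbb Q$ have mean $\bar\theta$ and finite cost. The Donsker–Varadhan inequality states that $\mathrm{KL}[\mathbb Q\|\mathbb P]\ge\mathbb E_{\mathbb Q}\phi-\ln Z$. Here

$$\mathbb E_{\mathbb Q}\phi=tN-\frac12\sum_i\lambda F_i\bar\theta_i^2-\frac\lambda2V(\mathbb Q).$$

Since $\lambda F_i\le1$ and $N\ge8$, we conclude that $\mathcal C(\mathbb Q)\ge(t-\frac12)N-\ln4\ge(t-1)N$. ∎
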